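# Lifting semidefinite solutions: Grothendieck's inequality inside the sum-of-squares hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Charikar and Wirth showed that any $n\times n$ correlation matrix is the covariance of $\pm1$ random variables once its off-diagonal entries are divided by $O(\log n)$. We ask what divisor is needed to obtain a pseudo-distribution of degree $d$ instead. The best divisor valid for all $n$ is $(2+o(1))d$ as $d\to\infty$, and is exactly $3$ for $d=4$. So on every instance of quadratic programming over the cube, with zero diagonal, degree-$d$ sum of squares improves on the canonical semidefinite relaxation by at most this factor.

Weak correlations can be lifted with almost no loss. If the matrix has norm $\lambda$ and its off-diagonal entries are at most $(\varepsilon/\lambda)^{C(d)}$ in magnitude, then multiplying them by $1-\varepsilon$ suffices. No randomness is assumed, and the result extends to every fixed finite alphabet.

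As an application, we bound from below every fixed level of the hierarchy for correlation clustering with a fixed number of clusters, on conference matrices and on all signed regular graphs of growing degree and girth.

## 1. Introduction

Let $A$ be a symmetric matrix with zero diagonal. The problem MAXQP is to maximize
$$x^TAx,\qquad x\in\{-1,1\}^n. \tag{1}$$
Its canonical relaxation is
$$\mathsf{SDP}(A)=\max\ \sum_{i,j}a_{ij}K_{ij},\tag{2}$$
where $K$ ranges over *correlation matrices*, the positive semidefinite matrices with unit diagonal.

The sum-of-squares hierarchy strengthens (2). For an even number $d=2r$, a *pseudo-expectation of degree $d$* is a linear functional $\tilde{\mathbf E}$ on the functions of degree at most $d$, such that $\tilde{\mathbf E}1=1$ and $\tilde{\mathbf E}p^2\ge0$ whenever $p$ has degree at most $r$. Let
$$\mathsf{SOS}_d(A)=\max\ \tilde{\mathbf E}[x^TAx].\tag{3}$$
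Then $\mathsf{SOS}_2=\mathsf{SDP}$, and the values decrease to the optimum of (1) as $d$ grows.

The worst case of MAXQP is well understood. Charikar and Wirth [4] round (2) with a loss of $O(\log n)$, following Megretski [9]. The integrality gap has this order [1], and approximation within $(\log n)^{1-o(1)}$ is hard under quasi-polynomial reductions [11]. These results do not say how the levels of (3) compare on a given instance. Elsewhere the difference can be dramatic: a constant level refutes the standard gap instances for unique games [3].

Charikar and Wirth also give a dual form of their theorem [4, Section 3.2]. For every correlation matrix $K$ there are $\pm1$ random variables whose correlations are exactly $K_{ij}/O(\log n)$. Comparing (2) with (3) raises the same question for pseudo-expectations. We say that $K$ *lifts to degree $d$ at scale $c$* if some pseudo-expectation of degree $d$ has $\tilde{\mathbf E}[x_ix_j]=cK_{ij}$ for all $i\ne j$. How large can $c$ be?

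Earlier answers restrict either the degree or the matrix.

- Mohanty, Raghavendra and Xu [12] lift to degree 4, with a loss that depends on several norms of $K$. They and Kunisky and Bandeira [8] obtain tight degree-4 bounds for the Sherrington–Kirkpatrick model.
- Kunisky [7] lifts to higher degrees under a list of incoherence conditions. One of these asks the entrywise square of $K$ to be close to the identity in operator norm, which forces $K$ to have nearly full rank. For random projections of low rank he reaches degree 6, and conjectures that higher degrees need a correction term.
- Ghosh, Jeronimo, Jones, Potechin and Rajendran [5] reach degree $n^{\Omega(1)}$ for the Sherrington–Kirkpatrick model. Their method, pseudo-calibration, relies on the distribution of the instance.

### 1.1. Our results

Let $\Gamma_d$ be the least number such that every correlation matrix, of every size, lifts to degree $d$ at scale $1/\Gamma_d$. By convex separation, it is also the best constant in the Grothendieck-type inequality
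$$\mathsf{SDP}(A)\le\Gamma_d\cdot\mathsf{SOS}_d(A)\qquad\text{for all }A. \tag{4}$$
We prove that $\Gamma_d$ is finite, that $\Gamma_d=(2+o(1))d$, and that $\Gamma_4=3$. The degree thus plays the part of $\log n$. No fixed level of the hierarchy gains more than a constant factor on any instance of MAXQP.

Our second theorem removes the loss when the correlations are weak. If $K$ has operator norm $\lambda$ and $|K_{ij}|\le(\varepsilon/\lambda)^{C(d)}$ for $i\ne j$, where $0<\varepsilon\le1/2$, then $K$ lifts to degree $d$ at scale $1-\varepsilon$. There are no other conditions, and the rank may be a small fraction of $n$. The theorem holds over any fixed finite alphabet, with any fixed marginal distribution of full support. It therefore covers pairwise objectives such as clustering and $q$-cut. Unlike [5], it concerns fixed $d$.

Both proofs use the independent rounding step of [4], without the truncation that precedes it there. Some of the rounding probabilities are then negative, and we show that squares of low degree cannot detect this. The step also absorbs errors, so its input needs to satisfy positivity and the constraints only approximately. This is what keeps the second proof short.

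### 1.2. Organization

Section 2 treats arbitrary correlation matrices, and Section 3 treats weak correlations. Section 4 applies the latter result to correlation clustering and cuts. Section 5 lists some open problems.

## 2. Lifting arbitrary correlations

We first describe the rounding step, in the generality needed later. Fix a distribution $\nu$ of full support on $q$ labels, and put $k=q-1$. Choose $\phi:[q]\to\mathbb R^k$ so that $1,\phi_1,\dots,\phi_k$ is an orthonormal basis of $L^2(\nu)$. For the cube, $\nu$ is uniform and $\phi(x)=x$.

Every function on $[q]^n$ is a unique polynomial in the vectors $\phi(x_i)$ that is affine in each of them. We identify the function with this polynomial. This defines degree, and hence pseudo-expectations, on $[q]^n$.

Given $y\in(\mathbb R^k)^n$, round each site independently, giving $x_i=a$ the weight
$$\nu(a)\bigl(1+\langle y_i,\phi(a)\rangle\bigr).\tag{5}$$
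The weights sum to one but may be negative. Under them $\phi(x_i)$ has mean $y_i$, and a function $p$ has mean $p(y)$. The second moment matrix of $\phi(x_i)$ is an affine function $N(y_i)$ with $N(0)=I$. For the cube, $N=1$.

Write $\nabla_Sp$ for the tensor of derivatives of $p$ taken once at each site of $S$.

**Lemma 1** *The mean of $p^2$ under (5) is*
$$\sum_{S\subseteq[n]}\Bigl\langle\nabla_Sp(y),\ \Bigl(\bigotimes_{i\in S}\bigl(N(y_i)-y_iy_i^T\bigr)\Bigr)\nabla_Sp(y)\Bigr\rangle .$$

**Proof:** Expand $p$ about $y$ as $\sum_S\langle\nabla_Sp(y),\bigotimes_{i\in S}(\phi(x_i)-y_i)\rangle$. In the square, the terms coming from two different sets have mean zero. □

For the rest of this section we work on the cube.

> **GaussianLift**
>
> 1. Let $g$ be a centered Gaussian vector with covariance $K$.
> 2. For a parameter $T>0$, define $\tilde{\mathbf E}p=\mathbf E\,p(g/T)$.

The correlations of this functional are exactly $K_{ij}/T^2$. We will show that it is a pseudo-expectation for a suitable $T$, and that no construction does much better.

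**Theorem 1** *Let $\xi$ be the largest zero of the probabilists' Hermite polynomial $\mathrm{He}_{r+1}$, where $d=2r$. Then*
$$\xi^2\le\Gamma_d\le2d+O(d^{1/3}\log^{2/3}d).$$
*In particular $\Gamma_d=(2+o(1))d$. Moreover $\Gamma_4=3$.*

The first ingredient is a restricted range inequality of the kind studied by Mhaskar and Saff [10].

**Lemma 2** *There is $T$ with $T^2=2d+O(d^{1/3}\log^{2/3}d)$ such that, for every polynomial $Q$ of degree at most $d$ and every $i$,*
$$\mathbf E\bigl[|Q(g)|\,\mathbf 1_{|g_i|>T}\bigr]\le\tfrac1d\,\mathbf E|Q(g)|.$$

**Proof:** By conditioning on the component of $g$ independent of $g_i$, we may assume that $Q$ is univariate. Then $f(x)=Q(x)e^{-x^2/2}$ lies in the span of the orthonormal Hermite functions $h_0,\dots,h_d$. Mehler's formula states that
$$\sum_{j\ge0}e^{-2aj}h_j(x)^2=\bigl(\pi(1-e^{-4a})\bigr)^{-1/2}e^{-x^2\tanh a}.$$
So for $0<a\le1$, the Cauchy–Schwarz inequality gives
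$$|f(x)|\le O(a^{-1/4})\,e^{ad-(x^2/2)\tanh a}\,\|f\|_2.\tag{6}$$
Taking $a=1/d$, and using $\|f\|_2^2\le\|f\|_1\|f\|_\infty$, we get $\|f\|_2\le O(d^{1/4})\|f\|_1$. Integrating (6) for a general $a$ now yields
$$\int_{|x|>T}|f|\le O(d^{1/4}a^{-3/4})\,e^{ad-(T^2/2)\tanh a}\,\|f\|_1 .$$
Choose $a=(\log d/d)^{1/3}$ and $T^2=(2ad+C\log d)/\tanh a$, with $C$ a large absolute constant. The factor in front of $\|f\|_1$ is then at most $1/d$, and $T^2=2d+O(a^2d+a^{-1}\log d)$. □

**Lemma 3** *GaussianLift gives a pseudo-expectation of degree $d$ for the $T$ of Lemma 2. When $d=4$, it does so for $T^2=3$.*

**Proof:** By Lemma 1, it is enough that
$$Q(g)=f(g)^2\prod_{i\in S}(T^2-g_i^2)$$
have nonnegative mean whenever $\deg f+|S|\le r$. This polynomial has degree at most $d$, and it is nonnegative unless $|g_i|>T$ for some $i\in S$. By Lemma 2, these events carry at most a fraction $r/d=1/2$ of $\mathbf E|Q|$. Hence $\mathbf EQ\ge0$.

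Now let $d=4$ and $T^2=3$. If $S=\{i\}$, write $f=a+bg_i+cg'$, where $g'$ is a standard Gaussian independent of $g_i$. Then $\mathbf EQ=2a^2+2c^2$. If $S=\{i,j\}$, then $f$ is constant and $\mathbf EQ=f^2(4+2K_{ij}^2)$. □

**Lemma 4** *If every correlation matrix lifts to degree $d$ at scale $c>0$, then $c\le1/\xi^2$.*

**Proof:** By Carathéodory's theorem, there are finitely many unit vectors $v_i\in\mathbb R^\ell$ and positive weights $\omega_i$ that reproduce the spherical average of every polynomial of degree at most $d$. Take $M$ copies of each $v_i$ and lift their Gram matrix. Let $z_i$ be the average of the variables belonging to $v_i$.

The pseudo-moments of $z$ are bounded by one. So along a subsequence $M\to\infty$ they converge to those of a functional $L$, which is nonnegative on squares and has $L(z_iz_j)=c\langle v_i,v_j\rangle$ for all $i,j$. The function $1-z_i^2$ is a positive combination of squared differences of the copies. Therefore
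$$L(f^2z_i^2)\le L(f^2)\qquad\text{when }\deg f\le r-1.\tag{7}$$

Let $a(z)$ be a linear form that vanishes on the subspace $\{(\langle v_i,y\rangle)_i:y\in\mathbb R^\ell\}$. Then $L(a^2)=0$. By (7), $L(a^2f^2)=0$ for every monomial $f$ of degree at most $r-1$. By Cauchy–Schwarz, $L$ vanishes on all multiples of $a$ of degree at most $d$. We may thus regard $L$ as a functional on polynomials in $y$, with $z_i=\langle v_i,y\rangle$.

Put $R=|y|^2/\ell=\sum_i\omega_iz_i^2$, so that $L(R)=c$. For $1\le j<r$ and real $b$, the polynomial $R^{j-1}(R-b)^2$ is a sum of squares of degree at most $d$. Hence $L(R^j)^2\le L(R^{j-1})L(R^{j+1})$. It follows that these numbers are positive and that
$$c\le L(R^r)/L(R^{r-1}).$$

Let $P(x)=\mathrm{He}_{r+1}(x)/(x^2-\xi^2)$. It has the degree and the parity of $r-1$, so $f_i=R^{(r-1)/2}P(z_i/\sqrt R)$ is a polynomial of degree $r-1$ in $y$. Let $X$ be $\sqrt\ell$ times a coordinate of a uniformly random unit vector. Averaging (7) for the $f_i$, with weights $\omega_i$, gives
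$$\mathbf E[X^2P(X)^2]\,L(R^r)\le\mathbf E[P(X)^2]\,L(R^{r-1}).$$
So $c\le\mathbf E[P(X)^2]/\mathbf E[X^2P(X)^2]$. As $\ell\to\infty$, the moments of $X$ become Gaussian, and $\mathbf E[(X^2-\xi^2)P(X)^2]=\mathbf E[\mathrm{He}_{r+1}(X)P(X)]$ tends to zero by orthogonality. □

We can now prove Theorem 1.

**Proof:** Lemmas 3 and 4 give the two bounds. The asymptotics of the largest Hermite zero [13, Section 6.32] give $\xi^2=4r-O(r^{1/3})$. For $d=4$ we have $\mathrm{He}_3(x)=x^3-3x$, so $\xi^2=3$. □

By (4), each integrality gap instance for (2) remains one for (3), with the gap divided by at most $\Gamma_d$. For example, the instances of [1] have gap $\Omega((\log n)/d)$ at degree $d$. Likewise, if the relaxation of MAXCUT has value $1/2+\delta$ on a graph, then degree $d$ has value at least $1/2+\delta/\Gamma_d$. This applies to the graphs of Khot and O'Donnell [6], whose largest cut has value $1/2+O(\delta/\log(1/\delta))$.

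## 3. Lifting weak correlations

We return to a general alphabet. Now $K$ is a positive semidefinite matrix with $k\times k$ blocks $K_{ij}$, where $K_{ii}=I$. All matrix norms are operator norms. Put
$$\lambda=\|K\|,\qquad\mu=\max_{i\ne j}\|K_{ij}\|,\qquad K^\circ=K-I .$$

GaussianLift loses a factor because a Gaussian coordinate does not resemble a label. We replace the Gaussian by a formal distribution whose coordinates do, and specify it through its cumulant generating function $\psi$.

For one site this function should be $\psi_0(s)=\log\mathbf E_\nu e^{\langle s,\phi\rangle}$. Write its Legendre transform as $|m|^2/2+\gamma(m)$, where $\gamma$ is a power series with no terms of degree below three. All series below are formal.

> **CumulantLift**
>
> 1. For $m\in(\mathbb R^k)^n$, let $U(m)=\sum_j\gamma(m_j)+\beta(m)$, where $\beta(m)=-\frac14\sum_{j\ne l}\langle m_j,K_{jl}m_l\rangle^2$.
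> 2. Solve $m=Ku$ and $u=s-\nabla U(m)$, degree by degree, for series $m(s)$ and $u(s)$ without constant term.
> 3. Let $\psi(s)=\langle s,m\rangle-\frac12\langle u,m\rangle-U(m)$. Define a functional $L$ on polynomials in $z\in(\mathbb R^k)^n$ by $L(e^{\langle s,z\rangle})=e^{\psi(s)}$.
> 4. With $\theta=\sqrt{1-\varepsilon}$, define $\tilde{\mathbf E}p=L(p(\theta z))$.

Differentiating step 3 gives $\nabla\psi=m=Ks+\cdots$. So under $L$ the vector $z$ has mean zero and covariance $K$.

Without $\beta$, step 2 generates a sum over trees, much like the pseudo-moments of [7]. The correction $\beta$ has the form of the quartic part of the reaction term of Thouless, Anderson and Palmer [14]. The rest of this section proves:

**Theorem 2** *For every even $d$ and every $\nu$ of full support there is a constant $C$ with the following property. If $0<\varepsilon\le1/2$ and $\mu\le(\varepsilon/\lambda)^C$, then CumulantLift gives a pseudo-expectation of degree $d$ on $[q]^n$ with*
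$$\tilde{\mathbf E}\,\phi(x_i)=0,\qquad\tilde{\mathbf E}\,\phi(x_i)\phi(x_j)^T=(1-\varepsilon)K_{ij}\quad(i\ne j).$$

### 3.1. Bounded and small series

Consider a series in two vectors of variables, $s$ and $t$. Its part of bidegree $(a,b)$ is $\langle s^{\otimes a},Ft^{\otimes b}\rangle$ for a matrix $F$, which we symmetrize on each side. Symmetrizing never increases the norms used below.

Call the series *bounded* if each such $F$ has norm at most $(2\lambda)^C$, and *small* if each has norm at most $\mu(2\lambda)^C$. Here $C$ may depend on $a,b,d,\nu$, but not on $n$, $K$ or any site index. We use the same words for numbers and matrices, and write $\approx$ when a difference is small.

Multiplying series corresponds to tensoring matrices. So the bounded series form an algebra, in which the small ones are an ideal. Both classes are closed under partial derivatives. For a series in $s$ alone, the norm is the Euclidean norm of the coefficient tensor. Hence if $f(s)$ is small, so is $f(s+t)$.

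A *family* $(f_j)$ has one series for each site, with matrices $F_j$. It is bounded or small if its members are so uniformly. We call it

- *left* if $\sum_jF_jF_j^T$ is bounded in each bidegree;
- *right* if $\sum_jF_j^TF_j$ is bounded in each bidegree;
- *mixed* if in each bidegree it is a sum of $O(1)$ products $(f_jg_j)$, with $f$ left and $g$ right.

For families of vectors these words apply to each coordinate. Thus $(s_j)$ is left and $(t_j)$ is right.

**Lemma 5**

*(a) Left families are bounded. They remain left when multiplied, site by site, by a bounded family, or when a bounded $n\times n$ matrix is applied. The same holds for right families.*

*(b) If $f$ is left or right, and the rows of $B$ have small length, then $Bf$ is small.*

*(c) If $w$ is mixed and $h$ is bounded (respectively, small), then $\sum_jw_jh_j$ is bounded (respectively, small).*

*(d) If $w$ is mixed, then $w$ and $Kw$ are both left and right, and $K^\circ w$ is small.*

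**Proof:** To be left means that the block row $[F_1\cdots F_n]$ is bounded. The operations in (a) and (b) multiply this row, possibly tensored with an identity, by a bounded or small matrix. For right families use the block column.

For (c), write
$$\sum_jF_j\otimes G_j\otimes H_j=\sum_j(F_j\otimes I\otimes I)(I\otimes I\otimes H_j)(I\otimes G_j\otimes I).$$
This is a bounded row, times a block diagonal matrix of norm $\max_j\|H_j\|$, times a bounded column.

Part (d) follows from (a), and from (c) with $h$ given by a row of $K^\circ$. □

We also record the shape of $\beta$. In coordinates, it is a combination of $O(1)$ expressions
$$\sum_jf_j\,(Bg)_j,\tag{8}$$
where $f_j$ and $g_j$ are each a product of two coordinates of $m_j$, and $B_{jl}$ is a product of two entries of $K^\circ_{jl}$. Since $K^2\preceq\lambda K$, each row of $K$ has squared length at most $\lambda$. So the rows and columns of $B$ have absolute sums at most $\lambda$ and lengths at most $\mu\sqrt\lambda$. Parts (a) and (b) therefore apply to $B$ and $B^T$.

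### 3.2. Approximate positivity

Positivity of $L$ is governed by the series
$$\Psi(s,t)=\psi(s+t)-\psi(s)-\psi(t).$$
Write $m,u$ for $m(s),u(s)$, and $m',u'$ for $m(t),u(t)$. Every term of $\nabla_jU(m)$ has a coordinate of $m_j$ as a factor. By Lemma 5(a) and induction on the degree, $m$ and $u$ are left, while $m'$ and $u'$ are right.

**Lemma 6** *We have $\Psi\approx\Lambda$, where $\Lambda$ is the bounded series*
$$\Lambda=\langle u,Ku'\rangle+\sum_j\Bigl[\log\bigl(1+\langle m_j,m_j'\rangle\bigr)-\langle m_j,m_j'\rangle\Bigr]+\frac12\sum_{j\ne l}\langle m_j,K_{jl}m_l'\rangle^2 .$$

**Proof:** That $\Lambda$ is bounded follows from Lemma 5(c). Put $w=u(s+t)-u-u'$ and $\delta=Kw$. Then $m(s+t)=m+m'+\delta$, and
$$w=\nabla U(m)+\nabla U(m')-\nabla U(m+m'+\delta).\tag{9}$$
Split $w=w^\gamma+w^\beta$ according to the two parts of $U$.

*We claim that $w$ is mixed and $w^\beta$ is small.* Each degree of (9) involves only lower degrees of $\delta$. By induction and Lemma 5(d), we may treat $\delta$ as both left and right.

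A monomial of $w^\gamma_j$ has at least two factors, taken from $m_j,m_j',\delta_j$. They do not all come from $m_j$, nor all from $m'_j$. So one factor is left and another is right.

A term of $w_j^\beta$ is one such factor times $(Bg)_j$, where $g$ is a product of two more. Again the three do not all come from $m$, nor all from $m'$. So the term is mixed, and it is small by Lemma 5(b). This proves the claim.

Since $\delta-w=K^\circ w$ is small, (9) now gives
$$\delta_j\approx\nabla\gamma(m_j)+\nabla\gamma(m_j')-\nabla\gamma(m_j+m_j'+\delta_j).$$
Let $\delta^0_j$ solve this equation exactly. It is a fixed power series in $m_j,m_j'$ that vanishes when either argument does, so $\delta^0$ is mixed. Subtracting the two equations, and using induction on the degree, we find that $\delta\approx\delta^0\approx w$.

Next, substitute $s=u+\nabla U(m)$ and $t=u'+\nabla U(m')$ in the definition of $\psi$. This gives the identity
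$$\Psi=\langle u,Ku'\rangle-\tfrac12\langle w,\delta\rangle+H_U(m,m',\delta),\tag{10}$$
where
$$H_U=\langle\nabla U(m),m'+\delta\rangle+\langle\nabla U(m'),m+\delta\rangle+U(m)+U(m')-U(m+m'+\delta).$$
Note that $H_U=\sum_jH_\gamma(m_j,m_j',\delta_j)+H_\beta$.

By Lemma 5(c), the difference
$$\langle w,\delta\rangle-|\delta^0|^2=\langle w,\delta-\delta^0\rangle+\langle w-\delta^0,\delta^0\rangle$$
is small. The gradient of $H_\gamma$ in its last argument is $\nabla\gamma(m_j)+\nabla\gamma(m'_j)-\nabla\gamma(m_j+m'_j+\cdot)$. Its average along the segment from $\delta^0_j$ to $\delta_j$ is mixed, by the argument given for $w^\gamma$. So replacing $\delta$ by $\delta^0$ also changes $\sum_jH_\gamma$ by a small series.

After these replacements, site $j$ contributes $-\frac12|\delta_j^0|^2+H_\gamma(m_j,m_j',\delta^0_j)$. To evaluate this, apply (10) to a single site. There $\psi=\psi_0$, $u=m$ and $w=\delta=\delta^0$. Also $e^{\langle s,\phi\rangle-\psi_0(s)}=1+\langle m,\phi\rangle$, so that $e^\Psi=1+\langle m,m'\rangle$. The contribution of site $j$ is therefore the bracket in $\Lambda$.

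Finally, $H_\beta$ is the expansion of $-\beta(m+m'+\delta)$, without the terms that have at least three factors from $m$ or at least three from $m'$. Each term has the form (8). It is small if $f$ or $g$ is mixed, by Lemma 5(b) and (c). In the remaining terms, one of $f,g$ comes from $m$ alone and the other from $m'$ alone. These add up to the last sum in $\Lambda$. □

Factor $K_{ij}=V_i^TV_j$, where the $V_j$ are isometries from $\mathbb R^k$ into a Euclidean space $\mathcal H$. Put $M=\sum_jV_ju_j$, so that $m_j=V_j^TM$, and define $M'$ in the same way from $u'$.

**Lemma 7** *There are operators $Z_b$ on $\mathcal H^{\otimes b}$ such that*
$$e^{\Psi}\approx1+\sum_{b\ge1}\frac1{b!}\bigl\langle Z_bM^{\otimes b},Z_bM'^{\otimes b}\bigr\rangle .$$

**Proof:** For $X\subseteq[b]$ with $|X|\ge2$, let $P_X=\sum_j(V_jV_j^T)^{\otimes X}$, acting as the identity on the other tensor factors. For $a\ge1$, the block row $W_a=[V_1^{\otimes a}\cdots V_n^{\otimes a}]$ has norm at most $\sqrt\lambda$, because $W_aW_a^T\preceq(\sum_jV_jV_j^T)\otimes I$. In particular $P_X$ is bounded. We claim that
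$$P_XP_Y\approx P_{X\cup Y}\quad\text{if }X\cap Y\ne\emptyset\text{ and }|X\cup Y|\ge3.\tag{11}$$

Expand the product as a sum over two sites $j,l$. The terms with $j=l$ give $P_{X\cup Y}$. From the rest, pull out the operators $W_a$ on both sides. What remains is a block matrix with one block, of norm $\|K_{jl}\|^{|X\cap Y|}$, for each $j\neq l$. Note that $\sum_l\|K_{jl}\|^2\le k\lambda$. There are three cases.

- If neither set contains the other, the block is in row $(j,l)$ and column $(j,l)$. The norm is at most $\mu$.
- If $Y\subsetneq X$, the block is in row $j$ and column $(j,l)$, and $|X\cap Y|\ge2$. The norm is at most $\mu\sqrt{k\lambda}$. The case $X\subsetneq Y$ is symmetric.
- If $X=Y$, the block is in row $j$ and column $l$, and $|X|\ge3$. The norm is at most the largest sum of block norms in a row or column, which is at most $\mu k\lambda$.

This proves (11). It follows that the operators $P_e$, for pairs $e\subseteq[b]$, commute up to small errors.

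Define $Q_X=I$ for singletons, $Q_e=2P_e-P_e^2$ for pairs, and $Q_X=P_X$ for larger sets. Then (11) holds for the $Q_X$ too, on sets of size at least two. Comparing with Lemma 6,
$$\Lambda=\sum_{b\ge1}\frac{(-1)^{b-1}}b\bigl\langle M^{\otimes b},Q_{[b]}M'^{\otimes b}\bigr\rangle .$$
This is where $\beta$ is needed. It replaces $I-P_e$, which can have large negative eigenvalues, by $I-Q_e=(I-P_e)^2$.

The exponential formula gives $e^\Lambda=1+\sum_{b\ge1}\langle M^{\otimes b},G_bM'^{\otimes b}\rangle/b!$, where
$$G_b=\sum_{\mathcal P}\prod_{X\in\mathcal P}(-1)^{|X|-1}(|X|-1)!\;Q_X$$
and $\mathcal P$ ranges over the partitions of $[b]$.

Let $Z_b=\prod_e(I-P_e)$, with the pairs in any order. Then $Z_b^TZ_b\approx\prod_e(I-Q_e)$. Expand the last product as a sum over graphs on $[b]$. By (11), the edges of a component with vertex set $X$ multiply to $Q_X$, up to a small error. The sum of $(-1)^{\#\text{edges}}$ over the connected graphs on $X$ is $(-1)^{|X|-1}(|X|-1)!$. Hence $Z_b^TZ_b\approx G_b$.

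Since $u$ is left, the degree-$a$ part of $M$ is a bounded matrix applied to $s^{\otimes a}$. So a small error in $G_b$ gives a small series. Only finitely many $b$ contribute to each bidegree, and $e^\Psi\approx e^\Lambda$ by Lemma 6. □

### 3.3. Approximate constraints and rounding

The matrix $\chi_i(z)=z_iz_i^T-N(z_i)$ vanishes when $z_i$ encodes a label. For the cube it is $z_i^2-1$. Call an entry of some $\chi_i$, multiplied by a monomial of degree at most $d$, a *constraint*.

**Lemma 8** *If $\chi$ is a constraint, then the series $e^{-\psi}\chi(\partial_s)e^{\psi}$ is small.*

**Proof:** Let $e$ be a coordinate vector at site $i$, and let $\dot m$ be the derivative of $m(s)$ in direction $e$. Then
$$\dot m=K(e-y),\qquad y=\nabla^2U(m)\,\dot m .$$
We claim that $\dot m$ is right and $y$ is mixed, and argue by induction on the degree. The constant family $e$ is right. The part of $y_j$ coming from $\gamma$ is $\nabla^2\gamma(m_j)\dot m_j$, and each of its monomials has a left factor from $m_j$ and a right factor from $\dot m_j$. The part coming from $\beta$ consists, in coordinates, of terms $\dot m_j\,(B(mm))_j$ and $m_j\,(B(m\dot m))_j$. These are mixed and small. The claim follows.

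Since $K^\circ e$ and $K^\circ y$ are small, we get $(I+\nabla^2\gamma(m_i))\dot m_i\approx e_i$. By Legendre duality, the inverse of $I+\nabla^2\gamma(m_i)$ is the covariance of a label of mean $m_i$. Therefore
$$\partial m_i/\partial s_i\approx N(m_i)-m_im_i^T.$$
This says that $e^{-\psi}\chi_i(\partial_s)e^\psi$ is small. Multiplying $\chi$ by a coordinate $z_v$ applies the operator $\partial_v+m_v$ to the series, and this preserves smallness. □

We now translate these facts about series into facts about $L$. For a polynomial $f(z)$ put
$$\|f\|^2=\sum_\alpha\bigl(L(\partial^\alpha f)\bigr)^2,$$
where $\alpha$ ranges over multi-indices. If $\deg f\le r$, then
$$\sum_\alpha\|\partial^\alpha f\|^2\le2^r\|f\|^2.\tag{12}$$

**Lemma 9** *There is a small number $\eta$ such that, for all $f,g$ of degree at most $r$ and every constraint $\chi$,*
$$L(f^2)\ge(Lf)^2-\eta\|f\|^2,\qquad|L(fg\chi)|\le\eta\|f\|\,\|g\| .$$
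*Moreover, for every coordinate $z_v$, the norm $\|z_vf\|$ is at most a bounded multiple of $\|f\|$.*

**Proof:** Let $D_f=\sum_\alpha L(\partial^\alpha f)\,\partial_s^\alpha/\alpha!$, followed by evaluation at $s=0$. The symbol of $D_f$ is the polynomial $e^{\psi(\partial)}f$, so $f(z)=D_f\,e^{\langle s,z\rangle-\psi(s)}$. Hence, for any polynomial $\chi$,
$$L(fg\chi)=D_f^{(s)}D_g^{(t)}\Bigl[e^{\Psi(s,t)}\cdot\bigl(e^{-\psi}\chi(\partial)e^\psi\bigr)(s+t)\Bigr].$$
The tensor $D_fs^{\otimes a}$ has length $O(\|f\|)$. So a small series in the bracket contributes at most a small multiple of $\|f\|\|g\|$.

The second inequality now follows from Lemma 8, since $e^\Psi$ is bounded. For the first, take $\chi=1$ and $g=f$, and use Lemma 7. The constant term contributes $(Lf)^2$, and each term of the sum contributes a squared length.

Finally, $\nabla\psi=m$ implies $L(z_vg)=L(m_v(\partial)g)$. Since $m_v$ is bounded, this is at most a bounded multiple of $\|g\|$ in magnitude. Apply this to each $g=\partial^\alpha f$, and use the product rule and (12). □

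We can now prove Theorem 2.

**Proof:** We have already found the first two moments, and $\tilde{\mathbf E}1=1$. Let $p$ have degree at most $r$, and put $f(z)=p(\theta z)$. Since $N$ is affine,
$$N(\theta z_i)-\theta^2z_iz_i^T=(1-\theta)(I+\theta z_iz_i^T)-\theta\chi_i .$$
So Lemma 1 gives
$$\tilde{\mathbf E}p^2=\sum_{|S|\le r}\theta^{-2|S|}\,L\Bigl\langle\nabla_Sf,\ \bigotimes_{i\in S}\bigl[(1-\theta)(I+\theta z_iz_i^T)-\theta\chi_i\bigr]\,\nabla_Sf\Bigr\rangle .$$

Fix $S$ and expand the tensor product. Taking $I$ in every factor gives $(1-\theta)^{|S|}|\nabla_Sf|^2$. The other terms without a $\chi_i$ are sums of squares, namely of contractions of $\nabla_Sf$ with some of the $z_i$. Each remaining term is a combination of $O(1)$ products of a constraint and two entries of $\nabla_Sf$.

Apply Lemma 9 to all of these, noting that $1\le\theta^{-2}\le2$. The summand for $S$ is then at least
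$$(1-\theta)^{|S|}\,|L\nabla_Sf|^2-\eta'\|\nabla_Sf\|^2,$$
where $\eta'$ is small and the last squared norm is summed over the entries.

Since $f$ is affine at each site, $\sum_S|L\nabla_Sf|^2=\|f\|^2$. Using (12) and $1-\theta\ge\varepsilon/2$, we conclude that
$$\tilde{\mathbf E}p^2\ge\bigl((\varepsilon/2)^r-2^r\eta'\bigr)\|f\|^2 .$$
Here $2^r\eta'\le\mu(2\lambda)^{C'}$, with $C'$ depending only on $d$ and $\nu$. So the right side is nonnegative once $\mu\le(\varepsilon/\lambda)^{C'+2r}$. □

## 4. Certifying correlation in correlation clustering

In correlation clustering, $a_{ij}$ is positive for similar pairs and negative for dissimilar ones. The correlation of a clustering is the weight of the agreements minus that of the disagreements [4]. For an assignment $x\in[q]^n$ of items to $q$ clusters, define
$$F_q(x)=\sum_{i\ne j}a_{ij}\,\frac{q\,\mathbf 1[x_i=x_j]-1}{q-1}.$$
The correlation equals $(1-1/q)F_q(x)+(2/q-1)\sum_{i<j}a_{ij}$, and $F_2$ is the objective of MAXQP.

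Take $\nu$ uniform. The fraction above is then $\langle\phi(x_i),\phi(x_j)\rangle/(q-1)$, so degree 2 already certifies the eigenvalue bound $F_q\le n\lambda_{\max}(A)$. We show that when the powers of $A$ are entrywise close to multiples of the identity, no fixed degree gets below the edge of the bulk of the spectrum.

**Theorem 3** *Fix $q\ge2$ and an even $d$. Let $\sigma$ be a compactly supported probability measure, and let $b$ be the largest point of its support. Consider a sequence of symmetric $n\times n$ matrices $A$ with zero diagonal and $\sum a_{ij}^2=O(n)$. Suppose there are sets $J$ of $n-o(n)$ indices such that, for each fixed $l$,*
$$\max_{i,j\in J}\Bigl|(A^l)_{ij}-I_{ij}\int x^l\,d\sigma\Bigr|\to0.\tag{13}$$
*Then there are pseudo-expectations of degree $d$ with $\tilde{\mathbf E}F_q\ge(b-o(1))n$.*

**Proof:** The uniform distribution has value zero, so assume $b>0$. Fix $0<\varepsilon<\min(b,1/2)$. Choose a continuous $f\ge0$, supported in $[b-\varepsilon,b+\varepsilon]$, with $\int f\,d\sigma=1$.

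For distinct $i,j\in J$, consider the spectral measures of $A$ at the unit vectors $e_i$ and $(e_i\pm e_j)/\sqrt2$. By (13) their moments converge to those of $\sigma$, whichever $i,j$ are chosen along the sequence. So these measures converge weakly to $\sigma$, and
$$\max_{i,j\in J}|f(A)_{ij}-I_{ij}|\to0 .$$

Let $E$ be diagonal, with $E_{ii}=f(A)_{ii}^{-1/2}$ on $J$ and zero elsewhere. Let $K$ be $Ef(A)E$ with its zero diagonal entries replaced by ones. This is a correlation matrix of norm $O(1)$, whose off-diagonal entries tend to zero uniformly.

The Frobenius distance from $Ef(A)E$ to $f(A)$ is $o(\sqrt n)$. Hence
$$\sum_{i,j}a_{ij}K_{ij}\ge\operatorname{tr}(Af(A))-o(n)\ge(b-\varepsilon-o(1))\,n .$$
Eventually Theorem 2 applies to $K\otimes I_{q-1}$, and gives $\tilde{\mathbf E}F_q=(1-\varepsilon)\sum a_{ij}K_{ij}$. As $\varepsilon$ was arbitrary, the theorem follows. □

Here are two families of instances that need no randomness. For these we estimate the value of the relaxation, and make no claim about the true optimum.

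*Conference matrices.* Let $W$ be a complete instance, with $\pm1$ entries off the diagonal, that satisfies $W^2=(n-1)I$. Paley's symmetric conference matrices are explicit examples. The powers of $A=W/\sqrt{n-1}$ alternate between $A$ and $I$, so (13) holds with $\sigma$ uniform on $\pm1$. For fixed $q$, every fixed level therefore has value $(1-o(1))n$, which is the eigenvalue bound.

*Graphs of large girth.* Take $D$-regular graphs whose degree and girth both tend to infinity, and put arbitrary signs on the edges. Let $A$ be the signed adjacency matrix divided by $\sqrt D$. In the $D$-regular tree, at most $2^lD^{(l-1)/2}$ walks of length $l$ join two given distinct vertices. Closed walks have sign $+1$, and their number divided by $D^{l/2}$ tends to the $l$th moment of the semicircle law. So (13) holds with $b=2$.

With all signs negative, this says that every fixed level assigns to the maximum $q$-cut at least the fraction
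$$\Bigl(1-\frac1q\Bigr)\Bigl(1+\frac{2-o(1)}{\sqrt D}\Bigr)$$
of the edges. On non-bipartite Ramanujan graphs this matches the eigenvalue bound.

The argument needs tree neighborhoods only at the vertices of $J$. So it also covers random regular graphs, when $n\to\infty$ before $D\to\infty$. For those graphs, Bandeira, Banks, Kunisky, Moore and Wein [2] gave evidence from other models of computation that the eigenvalue bound for $q$-cuts is hard to beat.

## 5. Open problems

The lower bound in Theorem 1 is attained for $d=2$ and $d=4$. We do not know whether $\Gamma_d=\xi^2$ for every $d$. It would suffice to show that the polynomials $Q$ of Lemma 3 have nonnegative mean at $T=\xi$.

We have not tracked how the exponent in Theorem 2 grows with $d$. For Gaussian instances, degree $n^{\Omega(1)}$ is attainable [5]. Does every correlation matrix of bounded norm lift, with little loss, to a degree polynomial in $1/\mu$?

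Finally, on graphs of fixed degree the correlations along edges are not weak, so Theorem 2 does not apply. A lifting theorem that allowed a few strong correlations in each row would be a step towards finding the value of the hierarchy on random cubic graphs.
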